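# A Short Proof of the Convergence of Gradient Descent for Minimum Error Entropy Linear Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hu, Wu, and Zhou bounded the error of gradient descent for the minimum error entropy criterion in linear regression. We give a short, self-contained proof of their theorem. It uses one concentration estimate for a single matrix and one induction, which gives the boundedness of the iterates and the error bound together. The conditions on the sample size and the scaling parameter are unchanged, the constant is no larger, and a wider range of step sizes is allowed.**

***Index Terms*—Minimum error entropy, gradient descent method, linear regression, contraction, error analysis.**

## I. Introduction

Regression with non-Gaussian noise calls for criteria that depend on more than the variance of the residuals. The minimum error entropy (MEE) criterion [1] fits a model by minimizing a kernel estimate of their Rényi entropy. The consistency of its minimizer was studied in [2], [3]. Since the criterion is not convex, the behavior of iterative methods is a separate question. A fixed-point iteration was treated in [4]. For gradient descent in the linear model, Hu, Wu, and Zhou [5] obtained an explicit error bound, and our purpose is to simplify their proof.

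Later work has dealt with kernel methods, both for MEE [6] and for related robust losses [7], [8]. Those results are of a different kind. In [8], for example, the error caused by the robust loss is bounded by a quantity that grows with the number of iterations, whereas the corresponding bound in [5] is uniform in that number. We know of no proof of the theorem of [5] other than the original one.

We keep the setting of [5]. Let $X\in\mathbb R^n$ and $Y\in\mathbb R$ satisfy

$$Y=\mathbf w_*^\top X+\epsilon,\qquad \mathbf E[\epsilon|X]=0,$$

with $\|X\|\le M$ and $|Y|\le M$ almost surely. The covariance matrix $V_{XX}$ of $X$ has smallest eigenvalue $\lambda_{\min}>0$ and largest eigenvalue $\lambda_{\max}$. For independent copies $(\mathbf x_i,y_i)$, $1\le i\le m$, of $(X,Y)$ and a scaling parameter $h>0$, the MEE objective is

$$R(\mathbf w)=-\frac{h^2}{m^2}\sum_{i,j=1}^m\Psi\left(\frac{[\mathbf w^\top(\mathbf x_i-\mathbf x_j)-(y_i-y_j)]^2}{2h^2}\right).$$

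Here $\Psi:[0,\infty)\to[0,\infty)$ is decreasing and differentiable, its right derivative at the origin is $\Psi'(0)=-c_0<0$, and there are $p,c_p>0$ such that

$$|\Psi'(u)+c_0|\le c_pu^p\qquad\text{for all }u\ge0.\tag{1}$$

The Gaussian kernel gives an example with $p=1$. The gradient descent iterates with step sizes $\eta_t$ are

$$\hat{\mathbf w}_0=0,\qquad \hat{\mathbf w}_t=\hat{\mathbf w}_{t-1}-\eta_t\nabla R(\hat{\mathbf w}_{t-1}).$$

Fix $0<\delta<1$. Throughout the paper we impose the two conditions of [5],

$$h\ge h_0:=\left(\frac{2^{5p+4}c_pM^{6p+2}}{c_0\lambda_{\min}^{2p+1}}\right)^{1/(2p)},\qquad m\ge\frac{900M^4\log(8/\delta)}{\lambda_{\min}^2},\tag{2}$$

and we write $\kappa=M^2/\lambda_{\min}$ and $\tau=\log(8/\delta)/m$. The first statement bounds the solution path.

*Theorem 1:* Suppose that $0<\eta_t\le\frac1{2c_0\lambda_{\max}}$ for every $t$. With probability at least $1-\delta$, all iterates satisfy $\|\hat{\mathbf w}_t\|\le 3M^2/\lambda_{\min}$.

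The second statement is the main theorem.

*Theorem 2:* Suppose that $\eta_t=\eta t^{-\theta}$, where $0\le\theta<1$ and $0<\eta\le\frac1{2c_0\lambda_{\max}}$. With probability at least $1-\delta$, for all $T\ge1$,

$$\|\hat{\mathbf w}_T-\mathbf w_*\|^2\le C'\left\{\exp\left(-\frac{\eta c_0\lambda_{\min}T^{1-\theta}}{1-\theta}\right)+\frac1{h^{4p}}+\frac{\log(8/\delta)}m\right\},$$

where

$$C'=\|\mathbf w_*\|^2\exp\left(\frac{\eta c_0\lambda_{\min}}{1-\theta}\right)+\frac54\max\{\kappa h_0^{2p},\,42\kappa^2\}^2.$$

Theorem 1 is [5, Theorem 1]. Theorem 2 contains [5, Theorem 2], which requires $\eta\le\lambda_{\min}/(12c_0\lambda_{\max}^2)$, a limit smaller by the factor $6\lambda_{\max}/\lambda_{\min}$. In our notation, the constant obtained there is $C'$ with $15/4$ in place of $5/4$.

The proof in [5] analyzes the iteration twice. An induction centered at the origin bounds the iterates. A second decomposition of the gradient then leads to a recursion for the squared error, which is solved with two summation lemmas. We show instead that, on a ball centered at $\mathbf w_*$, the error after a step is at most a convex combination of the previous error and a fixed radius $\rho$. The iterates therefore stay in the ball, and the same inequality gives the rate.

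The tools are not new. The comparison with the least squares gradient through (1) comes from [5]. Keeping a perturbed contraction inside a ball by induction is the method of Balakrishnan, Wainwright, and Yu [9] for the EM algorithm. Stankewitz, Mücke, and Rosasco [10] likewise control the path and the error together for smooth convex losses. Our contribution is to show that this method applies under exactly the conditions (2), and that a single bounded differences estimate supplies all the probability it needs.

## II. Preliminaries

Since $\lambda_{\min}\le\mathbf E\|X\|^2\le M^2$, we have $\kappa\ge1$. Let $V_{XY}$ be the covariance vector of $X$ and $Y$. The noise is uncorrelated with $X$, so $\lambda_{\min}\|\mathbf w_*\|^2\le\operatorname{Var}(\mathbf w_*^\top X)\le\operatorname{Var}(Y)\le M^2$, and

$$V_{XY}=V_{XX}\mathbf w_*,\qquad\|\mathbf w_*\|\le\sqrt\kappa\le\kappa.\tag{3}$$

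We need the bounded differences inequality for vectors. It is a special case of a martingale inequality of Pinelis [11], whose proof also uses the hyperbolic cosine. We include a proof so that nothing rests on an outside result.

*Lemma 3:* Let $\mathbf z_1,\dots,\mathbf z_m$ be independent, and let $F=F(\mathbf z_1,\dots,\mathbf z_m)$ take values in a Euclidean space. If changing any one argument moves $F$ by at most $b>0$, then with probability at least $1-\delta$,

$$\|F-\mathbf EF\|\le b\sqrt{2m\log(2/\delta)}.$$

*Proof:* Fix $s>0$ and a vector $\mathbf u$, and let $\mathbf d$ be a random vector with $\mathbf E\mathbf d=0$ and $\|\mathbf d\|\le b$. Then

$$\|\mathbf u+\mathbf d\|^2\le q:=\|\mathbf u\|^2+2\langle\mathbf u,\mathbf d\rangle+b^2.$$

The variable $q$ lies in $[(\|\mathbf u\|-b)^2,(\|\mathbf u\|+b)^2]$, and its mean is the midpoint of this interval. The function $q\mapsto\cosh(s\sqrt q)$ is a power series with nonnegative coefficients, so it is increasing and convex on $[0,\infty)$. Bounding it by its chord gives

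$$\mathbf E\cosh(s\|\mathbf u+\mathbf d\|)\le\frac{\cosh(s\|\mathbf u\|-sb)+\cosh(s\|\mathbf u\|+sb)}2=\cosh(s\|\mathbf u\|)\cosh(sb).$$

By independence, the martingale $\mathbf E[F|\mathbf z_1,\dots,\mathbf z_k]-\mathbf EF$, $0\le k\le m$, has increments of norm at most $b$. Applying the last inequality conditionally to each increment yields

$$\mathbf E\cosh(s\|F-\mathbf EF\|)\le\cosh^m(sb)\le e^{ms^2b^2/2}.$$

By Markov's inequality, $\Pr\{\|F-\mathbf EF\|>\varepsilon\}\le2e^{ms^2b^2/2-s\varepsilon}$. Take $\varepsilon=b\sqrt{2m\log(2/\delta)}$ and $s=\varepsilon/(mb^2)$. ■

We apply the lemma once. Let $\mathbf z_i\in\mathbb R^{n+1}$ be the column vector $(\mathbf x_i,y_i)$, so that $\|\mathbf z_i\|\le\sqrt2M$. Define the $n\times(n+1)$ matrices

$$G_{ij}=\tfrac12(\mathbf x_i-\mathbf x_j)(\mathbf z_i-\mathbf z_j)^\top,\qquad\hat S=\frac1{m^2}\sum_{i,j=1}^mG_{ij},\qquad S=[\,V_{XX}\ \ V_{XY}\,],$$

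and let $\|\cdot\|_F$ denote the Frobenius norm.

*Lemma 4:* With probability at least $1-\delta$,

$$\|\hat S-S\|_F\le13M^2\sqrt\tau.\tag{4}$$

*Proof:* Changing $\mathbf z_k$ affects only the $2(m-1)$ terms $G_{kj}=G_{jk}$ with $j\ne k$. The expansion of $2G_{kj}$ contains three outer products involving the $k$th observation, each of norm at most $\sqrt2M^2$. Hence $G_{kj}$ moves by at most $3\sqrt2M^2$, and $\hat S$ by at most $b=6\sqrt2M^2/m$. Lemma 3 gives $\|\hat S-\mathbf E\hat S\|_F\le12M^2\sqrt\tau$ with probability at least $1-\delta$.

We also have $G_{ii}=0$, $\mathbf EG_{ij}=S$ for $i\ne j$, and $\|G_{ij}\|_F\le2\sqrt2M^2$. Therefore

$$\|\mathbf E\hat S-S\|_F=\frac{\|S\|_F}m\le\frac{2\sqrt2M^2}m\le M^2\sqrt\tau,$$

because $m\ge4$ and $\tau\ge2/m$. Adding the two bounds gives (4). ■

## III. One Step Error Estimate

The rest of the argument is deterministic. Put

$$\rho=\frac\kappa2\left(\frac{h_0}h\right)^{2p}+42\kappa^2\sqrt\tau.$$

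The conditions (2) say that $h_0/h\le1$ and $\kappa\sqrt\tau\le1/30$. Hence

$$\rho\le\left(\tfrac12+\tfrac{42}{30}\right)\kappa\le2\kappa.\tag{5}$$

*Proposition 5:* Assume (4). Let $0<\eta\le\frac1{2c_0\lambda_{\max}}$ and $a=2c_0\lambda_{\min}\eta\in(0,1]$. If $\|\mathbf w-\mathbf w_*\|\le2\kappa$, then

$$\|\mathbf w-\eta\nabla R(\mathbf w)-\mathbf w_*\|\le(1-a)\|\mathbf w-\mathbf w_*\|+a\rho.$$

*Proof:* Let $\mathbf v$ be the column vector $(\mathbf w,-1)$, and let $\zeta_{ij}=(\mathbf z_i-\mathbf z_j)^\top\mathbf v$. By (3), $\|\mathbf w\|\le3\kappa$. Since $G_{ij}\mathbf v=\frac12\zeta_{ij}(\mathbf x_i-\mathbf x_j)$, it follows that

$$\|\mathbf v\|\le\sqrt{10}\,\kappa,\qquad|\zeta_{ij}|\le2M(3\kappa+1)\le8M\kappa,\qquad\|G_{ij}\mathbf v\|\le8M^2\kappa.$$

Differentiating $R$ gives

$$\nabla R(\mathbf w)=\frac{2c_0}{m^2}\sum_{i,j=1}^m\omega_{ij}G_{ij}\mathbf v,\qquad\omega_{ij}=-\frac1{c_0}\Psi'\left(\frac{\zeta_{ij}^2}{2h^2}\right).$$

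By (1) and the definition of $h_0$, the weights satisfy

$$|\omega_{ij}-1|\le\frac{c_p}{c_0}\left(\frac{32M^2\kappa^2}{h^2}\right)^p=\frac1{16\kappa}\left(\frac{h_0}h\right)^{2p}.$$

By (3), $S\mathbf v=V_{XX}(\mathbf w-\mathbf w_*)$. Thus $\nabla R(\mathbf w)=2c_0[V_{XX}(\mathbf w-\mathbf w_*)+\mathbf r]$, where

$$\mathbf r=\frac1{m^2}\sum_{i,j=1}^m(\omega_{ij}-1)G_{ij}\mathbf v+(\hat S-S)\mathbf v.$$

The preceding bounds, (4), and $13\sqrt{10}<42$ give

$$\|\mathbf r\|\le\frac{M^2}2\left(\frac{h_0}h\right)^{2p}+42M^2\kappa\sqrt\tau=\lambda_{\min}\rho.$$

Finally,

$$\mathbf w-\eta\nabla R(\mathbf w)-\mathbf w_*=(I-2c_0\eta V_{XX})(\mathbf w-\mathbf w_*)-2c_0\eta\,\mathbf r.$$

The symmetric matrix $I-2c_0\eta V_{XX}$ has its eigenvalues in $[0,1-a]$, so the triangle inequality gives the claim. ■

## IV. Uniform Bound and Convergence Rates

Both theorems now follow from one induction.

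*Proof of Theorems 1 and 2:* By Lemma 4 it suffices to consider a sample satisfying (4). Let $a_t=2c_0\lambda_{\min}\eta_t$ and $\pi_t=\prod_{k=1}^t(1-a_k)\in[0,1]$, with $\pi_0=1$. We claim that for all $t\ge0$,

$$\|\hat{\mathbf w}_t-\mathbf w_*\|\le\pi_t\|\mathbf w_*\|+(1-\pi_t)\rho\le2\kappa.\tag{6}$$

The second inequality always holds, by (3) and (5). The first is an equality at $t=0$. If (6) holds at $t-1$, then Proposition 5 applies to $\hat{\mathbf w}_{t-1}$ and gives

$$\begin{aligned}\|\hat{\mathbf w}_t-\mathbf w_*\|&\le(1-a_t)\big[\pi_{t-1}\|\mathbf w_*\|+(1-\pi_{t-1})\rho\big]+a_t\rho\\&=\pi_t\|\mathbf w_*\|+(1-\pi_t)\rho.\end{aligned}$$

This proves (6). In particular $\|\hat{\mathbf w}_t\|\le2\kappa+\|\mathbf w_*\|\le3\kappa$, which is Theorem 1.

For Theorem 2, (6) and the convexity of the square give

$$\|\hat{\mathbf w}_T-\mathbf w_*\|^2\le\pi_T\|\mathbf w_*\|^2+\rho^2.\tag{7}$$

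Since $1-a_t\le e^{-a_t/2}$ and $\sum_{t=1}^Tt^{-\theta}\ge\int_1^Tu^{-\theta}\,du$, we have

$$\pi_T\le\exp\left(-\frac{\eta c_0\lambda_{\min}(T^{1-\theta}-1)}{1-\theta}\right).$$

By the Cauchy–Schwarz inequality,

$$\rho^2\le\frac54\max\{\kappa h_0^{2p},\,42\kappa^2\}^2\,(h^{-4p}+\tau).$$

Inserting these two bounds in (7) proves Theorem 2. ■

## V. Discussions

The proof in [5] consists of eight lemmas, three of them quoted from other papers, and two propositions. The present proof has two lemmas and one proposition, all proved here. Three changes account for the difference.

1. Bounded differences applies directly to the double sum $\hat S$. This replaces four concentration estimates, a union bound, and the reconstruction of two covariances from their moments.
2. The one step estimate concerns the norm of the error rather than its square. There are no cross terms to split, and no bound on $\|\nabla R\|^2$ is needed. That bound is what forces the smaller step size in [5].
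3. The estimate is a convex combination centered at $\mathbf w_*$. It maintains its own hypothesis and iterates in closed form, so neither a separate boundedness argument nor a lemma on weighted sums of products is needed.

The event (4) does not involve $h$, the step sizes, or $T$. All of these may therefore be chosen from the data, within the stated ranges. For a fixed constant step size, Theorem 2 gives a squared error of order $\log(8/\delta)/m$ after $O(\log m)$ iterations when $h\ge\max\{h_0,m^{1/(4p)}\}$.

The argument also covers a singular $V_{XX}\ne0$, a case outlined in [5, Sec. VII]. Let $U$ be the range of $V_{XX}$, let $P_U$ be the orthogonal projection onto $U$, and let $\lambda_{\min}$ be the smallest positive eigenvalue. Almost surely every difference $\mathbf x_i-\mathbf x_j$ lies in $U$, and hence so does every iterate. The vector $P_U\mathbf w_*$ satisfies (3), and the restriction of $I-2c_0\eta V_{XX}$ to $U$ has its eigenvalues in $[0,1-a]$. Both theorems thus hold, by the same proof, with $P_U\mathbf w_*$ in place of $\mathbf w_*$.

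## References

[1] D. Erdogmus and J. C. Principe, "Comparison of entropy and mean square error criteria in adaptive system training using higher order statistics," in *Proc. 2nd Int. Workshop Independent Compon. Anal. Blind Signal Separation*, 2000, pp. 75–90.

[2] T. Hu, J. Fan, Q. Wu, and D.-X. Zhou, "Learning theory approach to minimum error entropy criterion," *J. Mach. Learn. Res.*, vol. 14, pp. 377–397, 2013.

[3] J. Fan, T. Hu, Q. Wu, and D.-X. Zhou, "Consistency analysis of an empirical minimum error entropy algorithm," *Appl. Comput. Harmon. Anal.*, vol. 41, pp. 164–189, 2016.

[4] Y. Zhang, B. Chen, X. Liu, Z. Yuan, and J. C. Principe, "Convergence of a fixed-point minimum error entropy algorithm," *Entropy*, vol. 17, no. 8, pp. 5549–5560, 2015.

[5] T. Hu, Q. Wu, and D.-X. Zhou, "Convergence of gradient descent for minimum error entropy principle in linear regression," *IEEE Trans. Signal Process.*, vol. 64, no. 24, pp. 6571–6579, 2016.

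[6] T. Hu, Q. Wu, and D.-X. Zhou, "Kernel gradient descent algorithm for information theoretic learning," *J. Approx. Theory*, vol. 263, Art. no. 105518, 2021.

[7] Z.-C. Guo, T. Hu, and L. Shi, "Gradient descent for robust kernel-based regression," *Inverse Problems*, vol. 34, no. 6, Art. no. 065009, 2018.

[8] J.-Y. Meng, Y. Mao, and Z.-C. Guo, "Generalization analysis of distributed kernel-based robust gradient descent algorithms," arXiv:2609.11712, 2026.

[9] S. Balakrishnan, M. J. Wainwright, and B. Yu, "Statistical guarantees for the EM algorithm: From population to sample-based analysis," *Ann. Statist.*, vol. 45, no. 1, pp. 77–120, 2017.

[10] B. Stankewitz, N. Mücke, and L. Rosasco, "From inexact optimization to learning via gradient concentration," arXiv:2106.05397, 2021.

[11] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, no. 4, pp. 1679–1706, 1994.
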